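# The Capacity Region of the Two-User Gaussian Multiple Access Wiretap Channel with a Weak Eavesdropper and Heavy Open Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Caire and Pan gave an achievable region for the multiple access wiretap (MAC-WT) channel with confidential and open messages. Its new feature is a pair of inequalities that mix the two kinds of rates. We ask whether any code can improve on them over the scalar Gaussian channel. For two users and a weak eavesdropper, meaning one that hears each user worse than the legitimate receiver does, we prove that one of the two inequalities holds for every code at all powers, although the channel is in general not degraded. The Gaussian-input region is therefore exactly the capacity region wherever the open and total rates of the more exposed user exceed explicit thresholds. It also follows that the earlier region of Tekin and Yener contains unachievable points on every such channel. For arbitrary positive gains, we determine the largest mixed sum rate up to a gap that vanishes as both powers grow. For $K$ users and a weak eavesdropper, we characterize the gains for which a mixed inequality involving all users is an outer bound at all powers.

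## I. Introduction

The secrecy capacity of a single link is known from the work of Wyner [1], Leung-Yan-Cheong and Hellman [2], and Csiszár and Körner [3]. With two independent transmitters, the signal of one user helps to hide the other, and a converse has to limit this help for every possible codebook.

For the degraded Gaussian MAC-WT channel, the sum secrecy capacity was found in [4], and further outer bounds were given in [5]. In [6], Tekin and Yener allowed arbitrary gains and gave each user both a secret and an open message. In [7], Xu, Caire and Pan showed that the scheme of [6] does not reach the whole region claimed there, and proved achievability after adding inequalities that mix secret and open rates. Their result was extended to Gaussian vector channels in [8], proven for any number of users and enlarged in [9], and strengthened to strong secrecy in [10]. These are inner bounds. They leave open whether the added inequalities reflect the channel or only the coding scheme.

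There is reason to suspect the scheme. Structured codes can outperform Gaussian codebooks by an unbounded amount [11]. For almost all gains they achieve a secret sum rate of $(1/3-o(1))\log P$ at power $P$ [12], while the Gaussian-input secret sum rate stays bounded. The converses in [12] and [13] address degrees of freedom or constant gaps. We know of no earlier converse that exactly matches a secrecy constraint of [7], at all powers, on a non-degraded Gaussian channel.

In this paper, we prove such a converse. It determines a four-dimensional part of the capacity region of every two-user channel with a weak eavesdropper. It also shows that no coding scheme can repair [6, Theorem 1] on any of these channels. We then construct examples showing that the open-rate threshold and the conditions on the gains are needed.

The classical bounds in [14] and [15] choose a convenient joint law for the noises at two receivers. We instead choose a joint law, depending on the code, for the *interference plus noise* at the two receivers. Eve may then see a different codeword of user 2 than Bob does. Couplings were used in a different way for the interference channel in [16]. Ours rests on the self-coupling inequality that Zou, Chen, Özgür and Wang proved for rate-distortion-perception theory [17].

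## II. Channel Model

The legitimate receiver (Bob) and the eavesdropper (Eve) observe

$$Y=\sum_{k\in\mathcal K}X_k+N_Y,\qquad Z=\sum_{k\in\mathcal K}\sqrt{h_k}\,X_k+N_Z, \tag{1}$$

where $h_k>0$ and the noises are i.i.d. standard Gaussian. Unless stated otherwise, $\mathcal K=\{1,2\}$. Eve is called *weak* if every $h_k<1$. If $h_1\ne h_2$, the channel is not degraded. Logarithms are natural, $\mathsf h(\cdot)$ is differential entropy, and $C(x)=\frac12\log(1+x)$.

User $k$ has a secret message $M_k$ of rate $R_k^{\rm s}$ and an open message $W_k$ of rate $R_k^{\rm o}$. We write $R_k=R_k^{\rm s}+R_k^{\rm o}$. All messages are independent and uniform. A code of length $n$ has two components:

- Encoders that map $(M_k,W_k)$ to $X_k^n$ using independent private randomness, subject to $\mathbb E\|X_k^n\|^2\le nP_k$, where $P_k>0$.
- A decoder that estimates all messages from $Y^n$, with average error probability $P_{\rm e}$.

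A rate tuple is achievable if, for every $\delta>0$ and all large $n$, some code has $P_{\rm e}\le\delta$ and $I(M_{\mathcal K};Z^n)\le n\delta$. The capacity region $\mathscr C$ is the closure of the set of achievable tuples.

We use the following inner bound, from [7, Theorem 1] for two users and [9, Theorem 2] in general. Let the inputs of a discrete memoryless MAC-WT channel be independent, with

$$I(X_{\mathcal S};Y|X_{\bar{\mathcal S}})>I(X_{\mathcal S};Z)\quad\text{for all nonempty }\mathcal S\subseteq\mathcal K, \tag{2}$$

where $\bar{\mathcal S}=\mathcal K\setminus\mathcal S$. Then $\mathscr C$ contains every nonnegative tuple satisfying

$$\sum_{k\in\mathcal S}R_k^{\rm s}+\sum_{k\in\mathcal S\setminus\mathcal S_1}R_k^{\rm o}\le I(X_{\mathcal S};Y|X_{\bar{\mathcal S}})-I(X_{\mathcal S_1};Z),\quad \mathcal S_1\subseteq\mathcal S\subseteq\mathcal K. \tag{3}$$

The usual discretization carries this over to (1), for any independent inputs with $\mathbb EX_k^2\le P_k$ (see also [8] for Gaussian inputs). Approximate the inputs in mean square by finite-valued inputs of smaller power, and quantize the outputs. The mutual informations converge, because entropy after adding Gaussian noise is continuous in mean square [16]. Quantizing $Z$ to $\hat Z$ understates the leakage rate by at most $\max I(X_{\mathcal K};Z|\hat Z)$, taken over laws on the finite input alphabets. By Dini's theorem, this tends to zero as the quantizer is refined.

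Put

$$C_\Sigma=C(P_1+P_2),\qquad L_1=C\Big(\frac{h_1P_1}{1+h_2P_2}\Big),\qquad L_2=C\Big(\frac{h_2P_2}{1+h_1P_1}\Big),$$

and note that $L_1+C(h_2P_2)=C(h_1P_1+h_2P_2)$. With full-power Gaussian inputs, (3) defines the polytope $\mathscr R_{\rm G}$:

$$R_k\le C(P_k),\qquad R_1+R_2\le C_\Sigma, \tag{4a}$$

$$R_k^{\rm s}\le C(P_k)-L_k,\qquad R_1^{\rm s}+R_2^{\rm s}\le C_\Sigma-C(h_1P_1+h_2P_2), \tag{4b}$$

$$R_1^{\rm s}+R_2\le C_\Sigma-L_1,\qquad R_2^{\rm s}+R_1\le C_\Sigma-L_2. \tag{4c}$$

The *mixed* inequalities (4c) are the ones added in [7].

## III. Main Results

Define

$$C^*=\max_{\mathscr C}\,(R_1^{\rm s}+R_2^{\rm s}+R_2^{\rm o}),\qquad \theta_k=\frac{h_k(1+P_2)}{1+h_2P_2},\quad k=1,2.$$

**Theorem 1.** *Suppose that*

$$|\log\theta_1|\ge|\log\theta_2|. \tag{5}$$

*Then, for every $P_1>0$,*

$$C^*\le\max\{C(P_2),\,C_\Sigma-L_1\}. \tag{6}$$

*Equality holds if $h_2\le1$ or $\theta_1\ge1$. In the remaining case, the two sides differ by at most $C(1/(h_2P_2))$, provided $P_1,P_2\ge2h_2/h_1$.*

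***Proof:*** See Section IV. □

The second term in (6) is the larger one exactly when $\theta_1<1$. Condition (5) holds for every $P_2$ if $h_1\le h_2\le1$ or $h_1\ge h_2\ge1$. For all other gains it holds once $P_2$ is large enough, since $\theta_2\to1$ and $\theta_1\to h_1/h_2\ne1$. Thus, for all positive gains, $C^*$ is determined up to a gap that vanishes as $P_1,P_2\to\infty$.

When Eve is weak, we may label the users so that $h_1\le h_2$. User 2 is then the more exposed one.

**Theorem 2.** *Let $0<h_1\le h_2<1$. For nonnegative rate tuples with*

$$R_2^{\rm o}\ge C(h_2P_2),\qquad R_2\ge C\Big(\frac{P_2}{1+P_1}\Big), \tag{7}$$

*membership in $\mathscr C$ is equivalent to membership in $\mathscr R_{\rm G}$. Both are equivalent to (4a) together with*

$$R_1^{\rm s}+R_2^{\rm s}+R_2^{\rm o}\le C_\Sigma-L_1. \tag{8}$$

*If $h_1<h_2$, the first equivalence fails when $C(h_2P_2)$ in (7) is replaced by any smaller constant.*

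***Proof:*** Every tuple in $\mathscr C$ satisfies (4a) by the ordinary MAC converse, and (8) by Theorem 1. Also $\mathscr R_{\rm G}\subseteq\mathscr C$, since (2) holds. It remains to derive the other inequalities of (4) from (4a), (7) and (8).

- Subtracting $R_2\ge C_\Sigma-C(P_1)$ from (8) gives $R_1^{\rm s}\le C(P_1)-L_1$.
- Subtracting $R_2^{\rm o}\ge C(h_2P_2)$ from (8) gives the sum bound in (4b).
- Subtracting $R_2^{\rm o}\ge C(h_2P_2)\ge L_2$ from (4a) gives $R_2^{\rm s}\le C(P_2)-L_2$ and $R_2^{\rm s}+R_1\le C_\Sigma-L_2$.

For the last claim, take powers $(p_1,p_2)=(P_1+d,P_2-d)$ with $|d|$ small. By the first part, these powers support

$$R_1^{\rm o}=0,\quad R_2^{\rm o}=C(h_2p_2),\quad R_2=C(p_2),\quad R_1^{\rm s}+R_2^{\rm s}=C_\Sigma-C(h_1p_1+h_2p_2).$$

The last expression is strictly convex in $d$ when $h_1<h_2$. Equal time-sharing between $d$ and $-d$ therefore meets the original power constraints and violates (4b). As $d\to0$, the resulting tuple has $R_2^{\rm o}\to C(h_2P_2)$ and $R_2\to C(P_2)>C(P_2/(1+P_1))$. □

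The next result shows exactly how far the converse extends to the mixed inequalities of [7, Lemma 1] that involve all $K$ users.

**Theorem 3.** *Let $\mathcal K=\{1,\dots,K\}$, let Eve be weak, and let $\mathcal A$ be a nonempty proper subset of $\mathcal K$. Consider the inequality*

$$\sum_{k\in\mathcal K}R_k^{\rm s}+\sum_{k\notin\mathcal A}R_k^{\rm o}\le C\Big(\sum_{k\in\mathcal K}P_k\Big)-C\left(\frac{\sum_{k\in\mathcal A}h_kP_k}{1+\sum_{k\notin\mathcal A}h_kP_k}\right). \tag{9}$$

1. *If $h_k=a$ on $\mathcal A$ and $h_k=b$ on $\bar{\mathcal A}$, with $a\le b$, then for all positive powers (9) holds on $\mathscr C$ and is attained.*
2. *If the gains have this form with $a>b$, then some tuple in $\mathscr C$ violates (9) whenever $\sum_{k\in\mathcal A}P_k<(1/b-1/a)(1+b\sum_{k\notin\mathcal A}P_k)$.*
3. *If the gains are not constant on each of $\mathcal A$ and $\bar{\mathcal A}$, then for all positive powers some tuple in $\mathscr C$ violates (9).*

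***Proof:*** See Appendix C. □

For $K=2$, part 2 shows that (5) cannot be dropped from Theorem 1. Indeed, if $\theta_2<\theta_1\le1$, then $h_2<h_1<1$ and (6) is false for small $P_1$.

**Remark 1.** The region in [6, Theorem 1] contains every nonnegative tuple satisfying (4a) and (4b). The argument in [7, Appendix A] excludes some of these tuples for the particular scheme of [6]. Theorem 1 excludes tuples for all schemes. Let $0<h_1\le h_2<1$ and

$$\Delta=\min\{L_1,\ C(P_1)+C(P_2)-C_\Sigma,\ C(P_2)-C(h_2P_2)\}>0.$$

The tuple

$$(R_1^{\rm s},R_1^{\rm o},R_2^{\rm s},R_2^{\rm o})=\big(C_\Sigma-C(P_2)-L_1+\Delta,\ 0,\ 0,\ C(P_2)\big)$$

satisfies (4a) and (4b), but violates (8) by $\Delta$. Hence [6, Theorem 1] is false for every two-user channel with a weak eavesdropper, at all positive powers. The excess $\Delta$ is unbounded, as one sees from $h_1=h_2=1/t$, $P_1=t^2$, $P_2=t$ and $t\to\infty$.

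## IV. Proof of Theorem 1

Let $\varphi_w$ be the density of $\mathcal N(0,wI_n)$. For $0<\rho<1$, the Mehler kernel is $\Phi_\rho(x,y)=\varphi_{1-\rho^2}(y-\rho x)/\varphi_1(y)$. It is symmetric, since

$$\log\Phi_\rho(x,y)=-\frac n2\log(1-\rho^2)+\frac{2\rho\langle x,y\rangle-\rho^2\|x\|^2-\rho^2\|y\|^2}{2(1-\rho^2)}. \tag{10}$$

The coupling we need is supplied by the next lemma.

**Lemma 1.** *Let $0<\rho<1$ and $\rho\le r\le1$. Let $S\in\mathbb R^n$ have finite second moment and finite differential entropy, and let $G\sim\mathcal N(0,I_n)$ be independent of $S$. For every $\epsilon>0$, one can couple $S$ with a vector $T$ distributed as $rS+\sqrt{1-r^2}\,G$ so that*

$$I(S;T)\le\mathbb E\log\Phi_\rho(S,T)+\epsilon. \tag{11}$$

***Proof:*** See Appendix A. □

The case $r=1$ is a Lagrangian form of the self-coupling inequality of [17], and we claim no novelty for it.

Fix a code and drop the superscript $n$. We may assume $\mathbb EX_1=0$, since subtracting the mean only shifts both outputs by known vectors and does not increase the power.

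### A. Coupling Scheme

Define

$$U=X_2+N_Y,\quad V=\frac{\sqrt{h_2}X_2+N_Z}{\sqrt{h_1}},\quad u=1+P_2,\quad v=\frac{1+h_2P_2}{h_1}.$$

Then $Y=X_1+U$ and $\tilde Z:=Z/\sqrt{h_1}=X_1+V$. Moreover, $\mathbb E\|U\|^2\le nu$, $\mathbb E\|V\|^2\le nv$ and $\theta_1=u/v$. Assume for now that $\theta_1\ne1$, and set

$$\rho=e^{-|\log\theta_1|/2},\qquad r=e^{-|\log\theta_2|/2}.$$

Condition (5) says that $\rho\le r$.

If $h_2\le1$, then $r^2=\theta_2$ and $1-r^2=(1-h_2)/(1+h_2P_2)$. Hence

$$r\frac U{\sqrt u}+\sqrt{1-r^2}\,G=\frac{\sqrt{h_2}X_2+\sqrt{h_2}N_Y+\sqrt{1-h_2}\,G}{\sqrt{1+h_2P_2}},$$

which is distributed as $V/\sqrt v$. If $h_2>1$, then $r^2=1/\theta_2$ and

$$r\frac V{\sqrt v}+\sqrt{1-r^2}\,G=\frac{X_2+N_Z/\sqrt{h_2}+\sqrt{1-1/h_2}\,G}{\sqrt{1+P_2}},$$

which is distributed as $U/\sqrt u$. In both cases, Lemma 1 and the symmetry of $\Phi_\rho$ give a coupling of $U$ and $V$ with

$$I(U;V)\le\mathbb E\log\Phi+\epsilon,\qquad \Phi:=\Phi_\rho(U/\sqrt u,V/\sqrt v). \tag{12}$$

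Draw this pair independently of $(M_1,X_1)$, and form $Y=X_1+U$ and $\tilde Z=X_1+V$. Each of the triples $(M_1,X_1,Y)$ and $(M_1,X_1,\tilde Z)$ has the same law as in the actual system.

### B. Analysis of the rates and the information leakage

In the actual system, Fano's inequality gives

$$\begin{aligned}
n(1-P_{\rm e})(R_1^{\rm s}+R_2)-\log2&\le I(M_1,X_2;Y)\\
&=I(X_1,X_2;Y)-I(X_1;Y|M_1,X_2)\\
&\le\mathsf h(Y)-\tfrac n2\log(2\pi e)-I(X_1;Y|M_1).
\end{aligned}\tag{13}$$

The last step holds because $X_2$ is independent of $(M_1,X_1)$. The last line depends only on the law of $(M_1,X_1,Y)$, so we may bound it in the coupled system. There,

$$\begin{aligned}
I(Y;\tilde Z)&\le I(M_1;\tilde Z)+I(Y;\tilde Z|M_1)\\
&\overset{(a)}{\le} I(M_1;Z)+I(Y;X_1,V|M_1)\\
&\overset{(b)}{=} I(M_1;Z)+I(X_1;Y|M_1)+I(U;V).
\end{aligned}\tag{14}$$

Here (a) uses that $\tilde Z$ is a function of $(X_1,V)$, and (b) uses that $(U,V)$ is independent of $(M_1,X_1)$.

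For any Gaussian conditional density $g(y|z)$, nonnegativity of relative entropy gives $I(Y;\tilde Z)\ge\mathsf h(Y)+\mathbb E\log g(Y|\tilde Z)$. Combining this with (12)–(14), we obtain

$$n(1-P_{\rm e})(R_1^{\rm s}+R_2)\le\mathbb E\log\frac{\Phi}{g(Y|\tilde Z)}-\frac n2\log(2\pi e)+I(M_1;Z)+\epsilon+\log2. \tag{15}$$

### C. Evaluation of the bound

Since $\tilde Z-Y=V-U$, we can choose $g$ so that all dependence on the coupling cancels.

**Case $\theta_1<1$.** Here $u<v$ and $\rho^2=u/v$, so $\Phi=\varphi_{v-u}(V-U)/\varphi_v(V)$. Take

$$g(y|z)=\frac{\varphi_{P_1+u}(y)\,\varphi_{v-u}(z-y)}{\varphi_{P_1+v}(z)}.$$

Then

$$\mathbb E\log\frac{\Phi}{g(Y|\tilde Z)}=\frac n2\log\frac{2\pi(P_1+u)v}{P_1+v}+\frac12\left[\frac{\mathbb E\|Y\|^2}{P_1+u}+\frac{\mathbb E\|V\|^2}{v}-\frac{\mathbb E\|\tilde Z\|^2}{P_1+v}\right].$$

As $X_1$ is centered and independent of $(U,V)$, the bracket equals

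$$\Big(\frac1{P_1+u}-\frac1{P_1+v}\Big)\mathbb E\|X_1\|^2+\frac{\mathbb E\|U\|^2}{P_1+u}+\Big(\frac1v-\frac1{P_1+v}\Big)\mathbb E\|V\|^2.$$

All three coefficients are positive. Substituting the bounds $nP_1$, $nu$ and $nv$ shows that the bracket is at most $n$. The first two terms on the right of (15) therefore sum to at most

$$\frac n2\log\frac{(P_1+u)v}{P_1+v}=n(C_\Sigma-L_1).$$

**Case $\theta_1>1$.** Here $v<u$ and $\Phi=\varphi_{u-v}(U-V)/\varphi_u(U)$. Take $g(y|z)=\varphi_{u-v}(y-z)$. The expectation in (15) becomes $-\mathbb E\log\varphi_u(U)\le\frac n2\log(2\pi eu)$. The same two terms now sum to at most $nC(P_2)$.

**Case $\theta_1=1$.** Condition (5) forces $h_1=h_2=1$, and no coupling is needed. In the first line of (13),

$$I(M_1,X_2;Y)\le I(M_1;Y)+I(X_2;Y|X_1)\le I(M_1;Z)+nC(P_2).$$

In each case, dividing by $n$ and letting $n\to\infty$ and $\delta\to0$ proves (6).

### D. Achievability

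User 2 alone achieves $C(P_2)$, which settles the case $\theta_1\ge1$.

If $h_2\le1$ and $\theta_1<1$, then $h_1<1$, and Gaussian inputs satisfy (2). Because $C(h_2P_2)\le C(P_2)$, the tuple $(C_\Sigma-C(P_2)-L_1,\,0,\,0,\,C(P_2))$ lies in $\mathscr R_{\rm G}$. It attains (6).

For the remaining case, Appendix B shows that $P_1,P_2\ge2h_2/h_1$ implies

$$C^*\ge C_\Sigma-C\Big(\frac{h_1P_1}{h_2P_2}\Big). \tag{16}$$

The difference between $C_\Sigma-L_1$ and this lower bound is

$$\frac12\log\frac{(h_1P_1+h_2P_2)(1+h_2P_2)}{(1+h_1P_1+h_2P_2)\,h_2P_2}\le C\Big(\frac1{h_2P_2}\Big).$$

This completes the proof of Theorem 1.

## V. Conclusions

On the two-user Gaussian MAC-WT channel with a weak eavesdropper, one of the mixed inequalities of [7] is a limit of the channel itself. Once the more exposed user satisfies (7), power control, jamming and structured codes cannot enlarge the Gaussian-input region. We have not determined the full capacity region outside (7), or $C^*$ when (5) fails. For $h_2>1$ and $\theta_1<1$, our bounds meet only in the limit of high power.

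## Appendix A: Proof of Lemma 1

The first step combines symmetric matrix scaling with a positive definite kernel, as is done in entropic optimal transport [18].

**Finitely many values, $r=1$.** We first prove (11), with $\epsilon=0$, for a vector $S$ taking finitely many values $x_i$ with probabilities $p_i>0$. Write $\Phi_{ij}=\Phi_\rho(x_i,x_j)>0$ and consider

$$f(t)=\frac12\sum_{i,j}p_ip_j\Phi_{ij}e^{t_i+t_j}-\sum_ip_it_i.$$

Keeping only the diagonal terms of the double sum shows that $f(t)\to\infty$ as $\|t\|\to\infty$. So $f$ has a minimizer $t$. Its gradient vanishes there, which says that

$$\pi_{ij}=p_ip_j\Phi_{ij}e^{t_i+t_j}$$

has both marginals equal to $p$. For $(S,T)\sim\pi$, Jensen's inequality gives

$$I(S;T)-\mathbb E\log\Phi_\rho(S,T)=2\sum_ip_it_i\le\log\Big(\sum_ip_ie^{t_i}\Big)^2. \tag{17}$$

By Gaussian convolution,

$$\mathbb E\,\Phi_{\sqrt\rho}(x,G)=1,\qquad \mathbb E\big[\Phi_{\sqrt\rho}(x,G)\Phi_{\sqrt\rho}(y,G)\big]=\Phi_\rho(x,y).$$

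Hence $\Xi=\sum_ip_ie^{t_i}\Phi_{\sqrt\rho}(x_i,G)$ satisfies

$$\Big(\sum_ip_ie^{t_i}\Big)^2=(\mathbb E\,\Xi)^2\le\mathbb E\,\Xi^2=\sum_{i,j}\pi_{ij}=1.$$

The right side of (17) is thus at most zero.

**General $S$, $r=1$.** Choose a finite-valued function $Q$ of $S$ such that $\hat S=\mathbb E[S|Q]$ satisfies $\mathbb E\|S-\hat S\|^2\le\epsilon(1-\rho^2)/\rho^2$. Let $(\hat S,\hat T)$ be the self-coupling of $\hat S$ just constructed. Pass its two components through independent copies of $P_{S|\hat S}$ to obtain $(S,T)$.

Data processing gives $I(S;T)\le I(\hat S;\hat T)$. Since $\mathbb E[S|\hat S]=\hat S$, we also have $\mathbb E\langle S,T\rangle=\mathbb E\langle\hat S,\hat T\rangle$. By (10),

$$\mathbb E\log\Phi_\rho(\hat S,\hat T)-\mathbb E\log\Phi_\rho(S,T)=\frac{\rho^2}{1-\rho^2}\mathbb E\|S-\hat S\|^2\le\epsilon.$$

This proves (11).

**General $S$, $r<1$.** Define

$$\begin{aligned}
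\Gamma_\rho(S,T)&=\mathbb E\,D\big(P_{T|S}\,\|\,\mathcal N(\rho S,(1-\rho^2)I_n)\big)\\
&=I(S;T)-\mathbb E\log\Phi_\rho(S,T)+D\big(P_T\|\mathcal N(0,I_n)\big).
\end{aligned}$$

Put $T_0=rS+\sqrt{1-r^2}\,G$ and $D_0=D(P_{T_0}\|\mathcal N(0,I_n))<\infty$. We need $T$ distributed as $T_0$ with $\Gamma_\rho(S,T)\le D_0+\epsilon$. Since $\Gamma_r(S,T_0)=0$, we may take $T=T_0$ if $\rho=r$.

If $\rho<r$, generate $T$ from $T_0$ by the self-coupling with parameter $\rho/r$, so that $S\to T_0\to T$ is a Markov chain. The Gaussian transitions with parameters $r$ and $\rho/r$ compose to the one with parameter $\rho$. The chain rule and data processing for relative entropy therefore give

$$\Gamma_\rho(S,T)\le\Gamma_r(S,T_0)+\Gamma_{\rho/r}(T_0,T)\le D_0+\epsilon.\qquad\square$$

## Appendix B: Proof of (16)

We align the two signals at Eve, as in [11] and [12], and apply the same linear map at both users, as in [19]. Let $c=\sqrt{h_2/h_1}$, $X_1=cA_1$ and $X_2=A_2$, where $A_1,A_2$ are independent and take finitely many values in $\eta\mathbb Z$. Eve's output is a noisy function of $Z'=A_1+A_2$, so it suffices to obtain secrecy from $Z'$. Write $U=A_2+N_Y$.

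**A rate for any aligned inputs.** We claim that, at the powers of these inputs, $R_1^{\rm s}+R_2$ can be made at least

$$J=I(A_1,A_2;Y)-H(Z')+I(A_2;U). \tag{18}$$

Put $R=I(A_1,A_2;Y)-H(Z')$. If $R\le0$, user 2 alone suffices. Otherwise, $I(A_1;Z')=H(Z')-H(A_2)$ gives

$$I(A_1;Y|A_2)\ge I(A_1,A_2;Y)-H(A_2)=R+I(A_1;Z'),$$

and the same holds with the users exchanged. Also,

$$R+I(A_2;U)\le R+H(A_2)=I(A_1,A_2;Y)-I(A_1;Z').$$

So (2) holds, and the tuple $(R,0,0,I(A_2;U))$ satisfies (3). The claim applies equally to independent input blocks of length $m$, with rates divided by $m$.

**Conditioning on syndromes.** Take i.i.d. blocks $A_1^m$ and $A_2^m$, and fix

$$0<\tau<\tau_0:=\min\{H(A_1|Y),H(A_2|U)\}.$$

Choose a prime $q$ such that reduction modulo $q$ is injective on the support of each $A_k/\eta$. Let $\ell=\lfloor m\tau/\log q\rfloor$, let $\Lambda$ be uniform on $\mathbb F_q^{\ell\times m}$, and set $B_k=\Lambda A_k^m/\eta\bmod q$.

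We use the standard hashing argument [20]. Two distinct blocks collide with probability $q^{-\ell}$, so Jensen's inequality gives

$$\ell\log q-H(B_1|Y^m,\Lambda)\le\mathbb E\log\big(1+q^\ell p(A_1^m|Y^m)\big)=o(m).$$

The last step holds because $q^\ell p(A_1^m|Y^m)$ tends to zero in probability and is at most $e^{m\tau}$. The same bound holds for $B_2$ given $U^m$. Both deficits are nonnegative, so we can fix one matrix $\Lambda$ for which

$$I(B_1;Y^m)=o(m),\qquad I(B_2;U^m)=o(m),\qquad H(B_2)\ge m\tau-o(m).$$

Let $B=(B_1,B_2)$. Then

$$I(B;Y^m)\le I(B_1;Y^m)+I(B_2;Y^m,A_1^m)=I(B_1;Y^m)+I(B_2;U^m)=o(m).$$

Conditioning on $B$ therefore lowers each mutual information in the block version of (18) by only $o(m)$. On the other hand, $B_1+B_2$ is a function of $Z'^m$, and $B_1,B_2$ are independent. Hence

$$H(Z'^m|B)\le mH(Z')-H(B_1+B_2)\le mH(Z')-m\tau+o(m).$$

Given any value of $B$, the two input blocks remain independent. Apply (18) to each conditional law, and time-share in proportions $P_B$. This preserves the average powers. Letting $m\to\infty$ and $\tau\to\tau_0$ gives $C^*\ge J+\tau_0$ whenever $\mathbb EX_k^2<P_k$.

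**Choice of inputs.** Obtain $A_1$ and $A_2$ from $G_1\sim\mathcal N(0,P_1/c^2)$ and $G_2\sim\mathcal N(0,P_2)$ by rounding toward zero and clipping. Let $\eta\to0$, with the clipping level growing fast enough that $A_k\to G_k$ in mean square and $H(A_k)+\log\eta\to\mathsf h(G_k)$. The mutual informations tend to their Gaussian values, so

$$\tau_0+\log\eta\to\frac12\log\left(2\pi e\min\Big\{\frac{P_1(1+P_2)}{c^2(1+P_1+P_2)},\ \frac{P_2}{1+P_2}\Big\}\right).$$

Since $P_1,P_2\ge2c^2$, the first entry is at least 1, and the minimum is the second. Adding to $Z'$ an independent uniform variable on an interval of length $\eta$ shows that

$$H(Z')+\log\eta\le\tfrac12\log\big(2\pi e(P_1/c^2+P_2+\eta^2/12)\big).$$

Consequently,

$$C^*\ge C_\Sigma+C(P_2)+\frac12\log\frac{P_2/(1+P_2)}{P_1/c^2+P_2}=C_\Sigma-C\Big(\frac{P_1}{c^2P_2}\Big).\qquad\square$$

## Appendix C: Proof of Theorem 3

Number the users so that $\mathcal A$ is an initial segment. For independent inputs, put $F=I(X_{\mathcal K};Y)-I(X_{\mathcal A};Z)$. For full-power Gaussian inputs, $F$ is the right side of (9).

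We first show that the left side of (9) takes the value $F$ on $\mathscr C$ whenever

$$I(X_{\mathcal S};Z|X_{\bar{\mathcal S}})<I(X_{\mathcal S};Y|X_{\bar{\mathcal S}})\quad\text{for all nonempty }\mathcal S. \tag{19}$$

This condition implies (2). Since Eve is weak, it holds for Gaussian inputs of positive power, and for all inputs close enough to them in mean square.

Let $y_k=I(X_k;Z|X_1,\dots,X_{k-1})$. By independence and the chain rule,

$$I(X_{\mathcal S};Z)\le\sum_{k\in\mathcal S}y_k\le I(X_{\mathcal S};Z|X_{\bar{\mathcal S}}),$$

with equality on the left for $\mathcal S=\mathcal A$. By (19), $y$ lies in Bob's MAC polymatroid. That polymatroid thus contains a vector $t\ge y$ with $\sum_kt_k=I(X_{\mathcal K};Y)$. The rates $R_k^{\rm o}=y_k$ and $R_k^{\rm s}=t_k-y_k$ satisfy (3) and give the value $F$.

**Part 1.** Center all codewords, and merge the users of $\mathcal A$ into one user and those of $\bar{\mathcal A}$ into another. By independence, the powers add. Theorem 1 with gains $(a,b)$ gives (9), and Gaussian inputs attain it as just shown.

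**Part 2.** We use a Hermite perturbation, a method due to Abbe and Zheng [21].

Let $j\ge3$. Let $\zeta$ be centered and finite-valued, with cumulants of orders $3,\dots,j-1$ equal to zero and $j$-th cumulant $\lambda$. Let $\Omega_s$ be $s\zeta$ plus an independent centered Gaussian, with fixed total variance $w$. We claim that, as $s\to0$,

$$\frac12\log(2\pi ew)-\mathsf h(\Omega_s)=\frac{\lambda^2s^{2j}}{2\,j!\,w^j}+o(s^{2j}). \tag{20}$$

To prove this, scale to $w=1$. Then

$$\mathbb E\,e^{t\Omega_s-t^2/2}=\sum_i\beta_i\frac{(st)^i}{i!},\qquad\beta_0=1,\quad\beta_1=\dots=\beta_{j-1}=0,\quad\beta_j=\lambda,$$

where the $\beta_i$ do not depend on $s$. The density $f_s$ of $\Omega_s$ relative to $\gamma=\mathcal N(0,1)$ lies in $L^2(\gamma)$. Hence $f_s=\sum_i\beta_is^i\mathrm{He}_i/i!$, where the Hermite polynomials are orthogonal with $\|\mathrm{He}_i\|^2=i!$. Parseval's series converges at a fixed small $s$, so $(f_s-1)/s^j\to\lambda\,\mathrm{He}_j/j!$ in $L^2(\gamma)$.

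The left side of (20) equals $\int(f_s-1)^2\psi(f_s)\,d\gamma$, where $\psi(x)=(x\log x-x+1)/(x-1)^2$. This function extends to a bounded continuous function on $[0,\infty)$ with $\psi(1)=1/2$. Equation (20) follows.

Now put

$$c=\sqrt{b/a}<1,\qquad P_{\mathcal A}=\sum_{k\in\mathcal A}P_k,\qquad v=\frac{1+b\sum_{k\notin\mathcal A}P_k}{a}.$$

The power hypothesis says that $c^2(P_{\mathcal A}+v)<v$. For a sufficiently large odd $j$, it follows that

$$\frac{(1-c^j)^2}{(P_{\mathcal A}+v)^j}-\frac{c^{2j}}{v^j}>0. \tag{21}$$

Choose a finite-valued $\xi$ whose moments below order $j$ are standard Gaussian and whose $j$-th moment is $\kappa\ne0$. To construct it, start from the $(j+1)$-point Gauss–Hermite quadrature and slightly perturb its positive weights. The Vandermonde matrix of the nodes is invertible, so the perturbation can change only the last of the moments of orders $0,\dots,j$.

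Let $\xi_1,\xi_K$ be independent copies of $\xi$. Use $X_1=G_1-s\xi_1$ and $X_K=G_K+s\xi_K$, with independent $G_k\sim\mathcal N(0,P_k-s^2)$, and keep all other inputs Gaussian. Writing $V=Z/\sqrt a-\sum_{k\in\mathcal A}X_k$, we have

$$F=\mathsf h(Y)-\mathsf h(N_Y)-\mathsf h(Z/\sqrt a)+\mathsf h(V).$$

Formula (20) applies to $Y$, $Z/\sqrt a$ and $V$, with $\lambda$ equal to $0$, $(c^j-1)\kappa$ and $c^j\kappa$, respectively. The last two variables have variances $P_{\mathcal A}+v$ and $v$. Therefore $F$ exceeds its Gaussian value by

$$\frac{\kappa^2s^{2j}}{2\,j!}\left[\frac{(1-c^j)^2}{(P_{\mathcal A}+v)^j}-\frac{c^{2j}}{v^j}\right]+o(s^{2j}).$$

For small $s>0$, this is positive by (21), and (19) still holds.

**Part 3.** Let $h=(h_1,\dots,h_K)$, and let $h'$ be $h$ with its entries in $\mathcal A$ set to zero. If $h=\alpha\mathbf 1+\beta h'$, then $h_k=\alpha>0$ on $\mathcal A$ and $(1-\beta)h_k=\alpha$ on $\bar{\mathcal A}$, contrary to the hypothesis. So there is a vector $d$ orthogonal to $\mathbf 1$ and $h'$, but not to $h$.

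For Gaussian inputs with power vector $P+sd$,

$$F=\text{const}-\tfrac12\log\big(1+\langle h,P\rangle+s\langle h,d\rangle\big),$$

which is strictly convex in $s$. For small $s>0$, equal time-sharing between $P+sd$ and $P-sd$ meets the power constraints and violates (9). □

## References

[1] A. D. Wyner, "The wire-tap channel," *Bell Syst. Tech. J.*, vol. 54, 1975.

[2] S. Leung-Yan-Cheong and M. Hellman, "The Gaussian wire-tap channel," *IEEE Trans. Inf. Theory*, vol. 24, 1978.

[3] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, vol. 24, 1978.

[4] E. Tekin and A. Yener, "The Gaussian multiple access wire-tap channel," *IEEE Trans. Inf. Theory*, vol. 54, no. 12, 2008.

[5] E. Ekrem and S. Ulukus, "On the secrecy of multiple access wiretap channel," in *Proc. 46th Allerton Conf.*, 2008.

[6] E. Tekin and A. Yener, "The general Gaussian multiple-access and two-way wiretap channels: Achievable rates and cooperative jamming," *IEEE Trans. Inf. Theory*, vol. 54, no. 6, 2008. A correction appeared in vol. 56, 2010; we refer to the 2008 statement.

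[7] H. Xu, G. Caire, and C. Pan, "An achievable region for the multiple access wiretap channels with confidential and open messages," arXiv:2001.03722, 2020.

[8] H. Xu, T. Yang, K.-K. Wong, and G. Caire, "Achievable regions and precoder designs for the multiple access wiretap channels with confidential and open messages," arXiv:2107.14163, 2021.

[9] H. Xu, K.-K. Wong, and G. Caire, "MAC wiretap channels with confidential and open messages: Improved achievable region and low-complexity precoder design," arXiv:2209.05403, 2022.

[10] H. Xu, K.-K. Wong, and G. Caire, "A new achievable region of the $K$-user MAC wiretap channel with confidential and open messages under strong secrecy," arXiv:2407.02442, 2024.

[11] X. He and A. Yener, "Providing secrecy with structured codes: Two-user Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[12] J. Xie and S. Ulukus, "Secure degrees of freedom of one-hop wireless networks," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

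[13] R. Fritschek and G. Wunder, "On the Gaussian multiple access wiretap channel and the Gaussian wiretap channel with a helper: Achievable schemes and upper bounds," arXiv:1712.04274, 2017.

[14] H. Sato, "An outer bound to the capacity region of broadcast channels," *IEEE Trans. Inf. Theory*, vol. 24, 1978.

[15] A. Khisti and G. W. Wornell, "Secure transmission with multiple antennas, Part II: The MIMOME wiretap channel," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[16] Y. Polyanskiy and Y. Wu, "Wasserstein continuity of entropy and outer bounds for interference channels," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[17] J. Zou, J. Chen, A. Özgür, and J. Wang, "A self-coupling Gaussian extremal inequality for information-constrained optimal transport with applications to rate-distortion-perception," arXiv:2610.25041, 2026.

[18] J. Feydy, T. Séjourné, F.-X. Vialard, S. Amari, A. Trouvé, and G. Peyré, "Interpolating between optimal transport and MMD using Sinkhorn divergences," in *Proc. AISTATS*, 2019.

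[19] J. Körner and K. Marton, "How to encode the modulo-two sum of binary sources," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

[20] C. H. Bennett, G. Brassard, C. Crépeau, and U. M. Maurer, "Generalized privacy amplification," *IEEE Trans. Inf. Theory*, vol. 41, 1995.

[21] E. Abbe and L. Zheng, "A coordinate system for Gaussian networks," *IEEE Trans. Inf. Theory*, vol. 58, 2012.
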